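# Learning with Little RAM on Oblivious Convex Losses: Regret Against a Jittered Comparator

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is trained online occupies memory for the whole run, so it pays to keep its coefficients on a coarse grid. Sculley, Golovin and Young showed that randomized rounding to a grid of spacing $\epsilon$ adds at most $2\epsilon\|\nabla c\|_1T$ to the regret of gradient descent. We replace this term by the increase in the *comparator's* loss when each of its coefficients is shifted by an independent random $\pm2\epsilon$. The new term is never larger, and no smoothness is assumed. For linear models with $k$ active binary features and a 1-Lipschitz loss, it is at most $2\epsilon\sqrt k\,T$ in place of $2\epsilon kT$. For logistic regression it is at most $\epsilon^2kT/2$.

The result holds for Lipschitz convex losses on $\mathbb R^d$ that are fixed in advance and fully revealed after each round, with $d\ge\lceil\log_2 dT\rceil^3$. It costs $O(\log\log dT)$ extra bits per coefficient between rounds, logarithmic factors in the $\sqrt T$ term, and a start-up term. For linear models, the resulting worst-case number of bits per coefficient is optimal up to an additive $O(\log\log dT)$.

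## 1 Introduction

The RAM needed by a large linear model is roughly the number of coefficients times the number of bits in each. Sculley, Golovin and Young [16] reduced the second factor by unbiased randomized rounding to the grid $(\epsilon\mathbb Z)^d$. Their main theorem bounds the regret of the resulting gradient descent by the usual $O(\sqrt T)$ term plus $2\epsilon\|\nabla c\|_1T$, where $\|\nabla c\|_1$ bounds the $\ell_1$ norm of the gradients. A one-dimensional example shows that the linear term cannot be improved in the worst case.

On many problems, however, this term is much larger than the cost of rounding a finished model. Suppose each example has $k$ active features. Independent rounding errors partly cancel, and they change the model's output by about $\epsilon\sqrt k$. The training bound charges $\epsilon k$ per example. It is natural to ask whether training really needs the finer grid.

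In this paper we show that it does not, up to lower-order terms, when the losses are fixed in advance. We give a learner that keeps $\log_2(R/\epsilon)+O(\log\log dT)$ bits per coefficient between rounds. For every $\beta^*\in[-R,R]^d$ it competes with the *jittered comparator* $\beta^*+2\epsilon\xi$, where $\xi$ is a vector of random signs. For fixed $\epsilon$, its regret against this comparator grows as $\sqrt T$ up to logarithmic factors (Theorem 4.1). The linear term therefore depends only on the losses near $\beta^*$. Any cancellation, flatness or low curvature there carries over to training, including for nonsmooth losses such as the hinge loss.

We also prove lower bounds for linear models (Theorem 5.1). They match our bit count up to the $O(\log\log dT)$ term. They also show that $\epsilon k$ is the correct order against an adversary who can read the learner's memory.

Our setting is narrower than that of [16] in several ways. The losses must be defined on all of $\mathbb R^d$, predictions may leave the box, the dimension must be at least polylogarithmic in $T$, and we evaluate up to $d$ gradients per round. The logarithmic factors are large, so the improvement is asymptotic. We report no experiments.

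## 2 Related Work: Training in Low Precision

The closest work is [16] and its extension by Golovin et al. [7]. The latter refines the grid as the learning rate falls. This gives $O(\sqrt T)$ regret with about $\frac12\log_2T$ bits for a frequently used coefficient, but for a fixed grid the term of order $\epsilon T$ per such coefficient remains.

In stochastic optimization, Li et al. [9] proved error floors linear in the grid spacing, and Li and De Sa [10] gave dimension-free bounds. Yang et al. [17] showed that rounded SGD has such a floor even on a one-dimensional quadratic. For smooth objectives, smaller floors are obtained by averaging iterates [17] or by feeding rounding errors into the momentum [12]. Both methods keep a second vector of $d$ numbers. Ghandali et al. [5] keep accumulators for a changing subset of the weights, as we do. They prove unbiasedness and analyze a single step under a quadratic model. For prediction with experts, Peng and Rubinstein [13] showed that oblivious and adaptive adversaries lead to different memory requirements. We know of no earlier bound for a learner with limited memory whose precision cost is that of perturbing the comparator.

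Our construction borrows several ideas. The chain of linear learners comes from online gradient boosting [1], and its random replacement step from block-coordinate Frank–Wolfe [8]. We use randomized smoothing [3], and we exchange noise for real steps one at a time, in the spirit of Lindeberg's method and of random playout [14]. The dyadic gradient estimator is a form of multilevel Monte Carlo [6], and the short-lived learners follow the potential method of [11]. Feedback between the parts is controlled by a description-length argument, as in Occam bounds and adaptive data analysis [2, 4]. The lower bounds are volume arguments of the kind used in rate–distortion theory [15].

## 3 Preliminaries

In round $t=1,\dots,T$ the learner plays $\hat\beta^t\in\mathbb R^d$ and then receives a convex function $c^t:\mathbb R^d\to\mathbb R$. Unless stated otherwise the sequence is *oblivious*, meaning that it is fixed before play begins. As in Zinkevich [18],
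$$\mathrm{regret}(T,\beta^*)=\sum_t\big(c^t(\hat\beta^t)-c^t(\beta^*)\big).$$
Norms without a subscript are Euclidean. We write $\|\nabla c\|_1$, $\|\nabla c\|$ and $G$ for known upper bounds on the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of all subgradients, with $G\le\|\nabla c\|$.

*Memory* is the number of bits carried from one round to the next. Within a round the learner may use fresh randomness and exact arithmetic. *Unbiased rounding* to a grid moves each coordinate independently to one of its two neighboring grid points, preserving its mean.

Throughout, $\xi$ is uniform on $\{-1,1\}^d$. The *jitter cost* of $\beta$ is
$$J_\epsilon(\beta)=\sum_t\Big(\mathbf E\big[c^t(\beta+2\epsilon\xi)\big]-c^t(\beta)\Big).$$

We take $d,T\ge2$ with $T$ a power of two, appending zero losses if necessary, and put $L=\lceil\log_2(dT)\rceil$. A *dyadic interval* is a subset of $\{1,\dots,T\}$ of the form $\{p2^j+1,\dots,(p+1)2^j\}$. Each round lies in $H=1+\log_2T\le L$ of them. We write $e_i$ for the standard basis vectors and $\mathrm{Lap}(\rho)$ for the law with density $e^{-|z|/\rho}/(2\rho)$.

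## 4 Coarse Weights and Random Probes During Training

Each random move of a stored weight adds rounding variance, and this is the source of the linear term in [16]. We move a weight only when its gradients have had a large sum over some time interval. A learner with a precise accumulator on that coordinate could have profited from the same large sum. We therefore run such learners on a few random coordinates and let their profit pay for the rounding.

Two difficulties remain. For a nonsmooth loss, many individually profitable offsets can overshoot when applied together. We add them in stages, so that each stage sees the gradient left by the earlier ones. The offsets then influence the stored weights, which makes later gradients depend on the sampled coordinates. We show that this dependence is limited by the number of weight moves, and that the same profit pays for it.

### 4.1 The Encoding and the Update

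Given $R$, $\epsilon$ and a learning rate $\eta$, set
$$N=\lfloor d/L^3\rfloor,\quad \gamma=1/N,\quad m=d/N,\quad n=LN,\quad \alpha_s=(1-\gamma)^{n-s},$$
$$\rho=\frac{\epsilon}{4L},\qquad r=\frac{\rho}{2L},\qquad \delta=\frac{r}{9m},\qquad \Delta=\frac{\delta}{36Lm\eta},$$
with $\alpha_n=1$. Let $\psi(z)=z^2/(1+z^2)$, and let $\mathrm{clip}$ truncate every coordinate to $[-\Delta,\Delta]$.

The learner stores a vector $w$, initially zero, in $W=(\delta\mathbb Z\cap[-R',R'])^d$, where $R'=\delta\lceil R/\delta\rceil$. In each round, every *stage* $s\in\{1,\dots,n\}$ computes a gradient $g_s^t\in\mathbb R^d$. Write $S_{s,I}=\sum_{t\in I}g_s^t$.

For each stage $s$ and dyadic interval $I$ there are two *probes*: a *mover* at coordinate $A_{s,I}$ and a *scout* at coordinate $B_{s,I}$. All these coordinates are independent and uniform. A probe exists only during $I$ and records only its own coordinate of $g_s^t$. The mover keeps the sum and the sum of squares. The scout keeps the sum over each half of $I$.

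Round $t$ has four steps.

1. **Offsets.** A mover with current sum $S$ and sum of squares $V$ proposes the offset $u^t_{s,I}=-r\psi'(S/\Delta)$ if $V\le\Delta^2$, and zero otherwise. Let $a_s^t=\sum_{I\ni t}u^t_{s,I}\,e_{A_{s,I}}$.

2. **Prediction.** Begin with $N$ empty slots and $z_0=w$. For $s=1,\dots,n$, place $a_s^t$ in a uniformly random slot, evicting what was there. Let $z_s$ be $w$ plus the sum of the slot contents. Play the unbiased rounding $\hat\beta^t$ of $z_n$ to $(\epsilon\mathbb Z)^d$.

3. **Gradients.** Give each coordinate a counter that starts the round at $4L$. Whenever a mover's offset, zero or not, enters or leaves a slot in step 2, decrease the counter of its coordinate by one unless that counter equals 1. Let $\zeta_s$ have independent coordinates, the $i$th being a sum of as many independent $\mathrm{Lap}(\rho)$ variables as the $i$th counter shows after stage $s$. With fresh noise for each $s$, let $g_s^t$ be the unbiased rounding of
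$$\nabla c^t(z_{s-1}+\epsilon\xi+\zeta_{s-1})$$
to the grid of spacing $G/d$. This gradient exists almost surely, since the noise has a density.

4. **Reports.** Go through the intervals $I$ of length at least two that end at $t$, shortest first, and through all stages $s$. With $I',I''$ the halves of $I$, define
$$v_{s,I}=\mathrm{clip}(S_{s,I'})+\mathrm{clip}(S_{s,I''})-\mathrm{clip}(S_{s,I}).$$
The scout knows the entry $v$ of this vector at $B_{s,I}$. With probability $\eta m\alpha_s|v|/\delta$ it changes that coordinate of $w$ by $-\delta\,\mathrm{sign}(v)$, unless this would leave $W$.

The Appendix shows that $|v|\le\Delta$, so the probability in step 4 is less than one.

### 4.2 Theoretical Guarantees

Our main result follows. All proofs are in the Appendix.

**Theorem 4.1.** *Let $c^1,\dots,c^T$ be an oblivious sequence of convex functions on $\mathbb R^d$ with the gradient bounds of Section 3. Let $C=11000$, and assume $d\ge L^3$, $0<\epsilon\le R$ and $0<\eta\le\epsilon/(CL^9G)$. The learner above plays points of $(\epsilon\mathbb Z)^d$ and uses*
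$$d\,\big(\log_2(R/\epsilon)+5\log_2L+O(1)\big)$$
*bits of memory. For every $\beta^*\in[-R,R]^d$,*
$$\mathbf E[\mathrm{regret}(T,\beta^*)]\le\frac{\|\beta^*\|^2+\epsilon^2}{2\eta}+CL^5\eta\|\nabla c\|^2T+5RG+J_\epsilon(\beta^*).$$
*With probability at least $1-1/(dT)$, all predictions lie in $[-R-2\epsilon,R+2\epsilon]^d$.*

For $D\ge\epsilon$, take $\eta=\min\{D/(\|\nabla c\|\sqrt{L^5T}),\ \epsilon/(CL^9G)\}$. Every $\beta^*$ in the box with $\|\beta^*\|\le D$ then satisfies
$$\mathbf E[\mathrm{regret}(T,\beta^*)]\le J_\epsilon(\beta^*)+O\Big(D\|\nabla c\|\sqrt{L^5T}+L^9GD^2/\epsilon+RG\Big).\tag{1}$$

Bounding $J_\epsilon$ is a question about one fixed model and does not involve the training process.

**Corollary 4.2.** *The term $J_\epsilon(\beta^*)$ in Theorem 4.1 satisfies the following bounds.*

*(a) It is always at most $2\epsilon\|\nabla c\|_1T$.*

*(b) If each $c^t$ is a maximum of at most $P$ affine functions with slopes of norm at most $\|\nabla c\|$, it is at most $2\epsilon\|\nabla c\|\sqrt{2\ln P}\;T$.*

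*(c) Let $c^t(\beta)=\ell_t(\beta\cdot x^t)$, where $\ell_t$ is convex and 1-Lipschitz and $x^t\in\{0,1\}^d$ has at most $k$ nonzero entries. Then it is at most $2\epsilon\sqrt k\,T$. If each $\ell_t'$ is $\kappa$-Lipschitz, it is also at most $2\kappa\epsilon^2kT$.*

*(d) For the logistic loss with such features, it is at most $\epsilon^2kT/2$ and at most $(e^{2\epsilon^2k}-1)\sum_tc^t(\beta^*)$.*

Part (a) recovers the linear term of [16] with the same constant. Parts (b) and (c) replace the $\ell_1$ norm by the $\ell_2$ norm for nonsmooth losses, including the absolute, hinge and multiclass hinge losses. Part (d) gives a relative-error guarantee during training, where [16] has one only at prediction time.

### 4.3 Consequences for Linear Models

In the setting of part (c) we may take $G=1$, $\|\nabla c\|=\sqrt k$ and $D=R\sqrt d$. The error term in (1) becomes
$$O\big(R\sqrt{L^5dkT}+L^9R^2d/\epsilon\big).$$
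Up to logarithmic factors, the start-up term $L^9R^2d/\epsilon$ is the smaller of the two once $T\ge R^2d/(\epsilon^2k)$. This is also the horizon at which the term $\epsilon kT$ of [16] overtakes $R\sqrt{dkT}$.

| Loss | Randomized rounding [16] | Theorem 4.1 | Necessary (Theorem 5.1(a)) |
|---|---|---|---|
| Lipschitz | $\log_2(Rk/\mu)$ | $\log_2(R\sqrt k/\mu)$ | $\log_2(R\sqrt k/\mu)$ |
| Lipschitz and smooth | $\log_2(Rk/\mu)$ | $\log_2(R\sqrt{k/\mu})$ | $\log_2(R\sqrt{k/\mu})$ |

Table 1: **Bits per Coefficient for a Linear Regret Term of $\mu T$.** Here $R\ge1$ and $\mu\le1/4$. Additive constants are omitted, as is the $5\log_2L$ of Theorem 4.1. The lower bounds use the absolute and Huber losses.

For example, let $R$ and $\mu$ be constants, let $k$ be a fixed positive power of $d$, and let $T$ be a large enough polynomial in $d$. Then average regret $O(\mu)$ takes asymptotically half the memory that the bound of [16] requires.

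## 5 Limits on Further Compression

We now show that the bit counts above cannot be reduced much, and that some restriction on the adversary is needed.

**Theorem 5.1.** *Let $\ell$ be convex and even with $\ell(0)=0$, and let $k$ divide $d$. Consider losses $c^t(\beta)=\ell(\beta\cdot x^t-y^t)$, with $y^t\in\mathbb R$ and $x^t\in\{0,1\}^d$ having at most $k$ nonzero entries. Take any randomized learner with $bd$ bits of memory. It may know $t$ and play arbitrary real vectors with finite mean.*

*(a) Some oblivious sequence and some $\beta^*\in[-R,R]^d$ give*
$$\mathbf E[\mathrm{regret}(T,\beta^*)]\ge\tfrac T2\,\ell\big(R2^{-b}\sqrt k/48\big).$$

*(b) An adversary who reads the learner's memory before each round can force, for some $\beta^*\in[-R,R]^d$,*
$$\mathbf E[\mathrm{regret}(T,\beta^*)]\ge\tfrac T2\,\ell\big(R2^{-b}k/24\big).$$

Part (b) also applies to deterministic learners on oblivious sequences, because their memory can be simulated in advance. For the absolute loss, such learners cannot improve on the order $R2^{-b}kT$. We do not know the answer for an adversary who sees only past predictions. We also do not know whether the $O(\log\log dT)$ overhead can be removed.

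## A Appendix: Proofs

We use two consequences of Jensen's inequality. The first is standard.

**Lemma A.1.** *If $c$ is convex and $U$ has independent mean-zero coordinates in $[-a,a]$, then $\mathbf E[c(z+U)]\le\mathbf E[c(z+a\xi)]$.*

*Proof.* Round each $U_i$ independently and without bias to $\pm a$. The result has the law of $a\xi$ and has conditional mean $U$. Apply Jensen's inequality. □

The second takes the place of smoothness. It says that giving up some noise pays for the whole linearization error of a step.

**Lemma A.2.** *Let $h$ be convex, Lipschitz and continuously differentiable. Let $\tau_1,\dots,\tau_p$ be independent $\mathrm{Lap}(\rho)$ variables, let $i_1,\dots,i_p$ be coordinates, not necessarily distinct, and put $f(z)=\mathbf E[h(z+\sum_j\tau_je_{i_j})]$. If $X=\sum_jx_je_{i_j}$ with $\sum_j|x_j|\le\rho$, then*
$$h(z+X)\le f(z)+\nabla f(z)\cdot X.$$

*Proof.* Write $U=\sum_j\tau_je_{i_j}$. Integration by parts in $\tau_j$ gives $\partial_{i_j}f(z)=\rho^{-1}\mathbf E[\mathrm{sign}(\tau_j)h(z+U)]$. The right side of the claim therefore equals $\mathbf E[Z\,h(z+U)]$, where
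$$Z=1+\rho^{-1}\sum_jx_j\,\mathrm{sign}(\tau_j).$$
We have $Z\ge0$ and $\mathbf E[Z]=1$. Since $\mathbf E|\tau_j|=\rho$, we also have $\mathbf E[ZU]=X$. Apply Jensen's inequality under the probability measure with density $Z$. □

### A.1 Guarantees During Training

The assumptions $d\ge L^3$ and $d,T\ge2$ force $L\ge7$. The parameters satisfy
$$L^3\le m\le2L^3,\qquad nH\le d/L,\qquad\sum_s\gamma\alpha_s\le1,\qquad(1-\gamma)^n\le e^{-L}\le\frac1{dT}.$$
The bound on $\eta$ gives $\Delta=\epsilon/(2592L^3m^2\eta)\ge G$. Since $\pm G$ are multiples of $G/d$, we have $\|g_s^t\|_\infty\le G$. Rounding a gradient adds total variance at most $G^2/(4d)$, so $\mathbf E\|g_s^t\|^2\le2\|\nabla c\|^2$. Finally,
$$0\le\psi\le1,\qquad|\psi'|\le1,\qquad\psi''\le2,\qquad\min\{1,z^2\}\le2\psi(z).$$

**Proof of Theorem 4.1**

Since $\delta\ge\epsilon/(144L^5)$, each coordinate of $w$ takes $\log_2(R/\epsilon)+5\log_2L+O(1)$ bits. At most $2nH\le2d/L$ probes exist at once. Each holds a coordinate and two integers of magnitude at most $d^2T$, in units of $G/d$ or $(G/d)^2$. This is $O(L)$ bits per probe. The probes and the round counter thus take $O(d)$ bits in total.

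For the regret, let $w^t$ be the stored vector at the start of round $t$. Let $M$ be the number of moves of $w$ in the whole run. Define
$$Q_w=\sum_{t,s}\gamma\alpha_s\,g_s^t\cdot(w^t-\beta^*),\qquad Q_a=\sum_{t,s}\alpha_s\,g_s^t\cdot a_s^t.$$
For every stage, interval and coordinate, whether probed or not, put
$$\psi_{s,I}(i)=\psi\big((S_{s,I})_i/\Delta\big),\qquad\nu_{s,I}(i)=\min\Big\{1,\ \Delta^{-2}\sum_{t\in I}(g_s^t)_i^2\Big\}.$$
We compare the averages of these quantities over all coordinates with their values at the movers:
$$\Psi=\frac1d\sum_{s,I,i}\alpha_s\psi_{s,I}(i),\qquad\Phi=\frac1d\sum_{s,I,i}\alpha_s\nu_{s,I}(i),\qquad\Gamma=\sum_{s,I}\alpha_s\big(\psi_{s,I}-3\nu_{s,I}\big)(A_{s,I}).$$
Lemmas A.3 to A.6 below prove, in order,
$$\mathbf E[\mathrm{regret}(T,\beta^*)]\le J_\epsilon(\beta^*)+\mathbf E[Q_w]+\mathbf E[Q_a]+5RG,\tag{2}$$
$$\mathbf E[Q_w]\le\frac{\|\beta^*\|^2}{2\eta}+3m\delta\Delta\,\mathbf E[\Psi]\quad\text{and}\quad\mathbf E[M]\le\frac{\mathbf E[\Psi]}{9L},\tag{3}$$
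$$Q_a\le-r\Delta\,\Gamma,\tag{4}$$
$$\mathbf E[\Gamma]\ge\tfrac23\mathbf E[\Psi]-6\,\mathbf E[\Phi]-3-3L\,\mathbf E[M].\tag{5}$$

By (5) and the second part of (3), $\mathbf E[\Gamma]\ge\frac13\mathbf E[\Psi]-6\mathbf E[\Phi]-3$. Insert this in (4) and add the first part of (3). Since $r=9m\delta$, the terms in $\Psi$ cancel, leaving
$$\mathbf E[Q_w+Q_a]\le\frac{\|\beta^*\|^2}{2\eta}+6r\Delta\,\mathbf E[\Phi]+3r\Delta.$$
Each round lies in at most $L$ intervals and $\sum_s\alpha_s\le N$, so $\mathbf E[\Phi]\le2LT\|\nabla c\|^2/(m\Delta^2)$. Using $r/(m\Delta)=324Lm\eta$, we get
$$6r\Delta\,\mathbf E[\Phi]\le3888L^2m\eta\|\nabla c\|^2T\le CL^5\eta\|\nabla c\|^2T.$$
Also $3r\Delta=3\delta^2/(4L\eta)\le\epsilon^2/(2\eta)$. Substituting in (2) proves the regret bound. The claim about the range of the predictions is part of Lemma A.3. □

**Lemma A.3 (Linearization).** *Inequality (2) holds. With probability at least $1-1/(dT)$, all predictions lie in $[-R-2\epsilon,R+2\epsilon]^d$.*

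*Proof.* Call a round *crowded* if some coordinate carries at least $2L$ of the $nH$ current movers. A given round is crowded with probability at most
$$d\,(nH/d)^{2L}\le d\,4^{-L}\le\frac1{dT^2}.$$
In an uncrowded round, $\|z_n\|_\infty\le R+\delta+2Lr\le R+\epsilon$. A union bound over rounds gives the second claim.

Fix $t$, and condition on the earlier rounds and on the positions of the current probes. This fixes $w=w^t$, all the vectors $a_s=a_s^t$, and whether the round is crowded. Given the slot choices, define
$$f_s(z)=\mathbf E_{\xi,\zeta_s}\big[c^t(z+\epsilon\xi+\zeta_s)\big],\qquad h_s=\nabla f_{s-1}(z_{s-1}).$$
Each $f_s$ is convex and $G$-Lipschitz for the $\ell_1$ norm. It is continuously differentiable because $\zeta_s$ has a density. Counters never increase, so Jensen's inequality gives $f_s\le f_{s-1}$ pointwise. The vector $h_s$ depends only on the first $s-1$ slot choices, and it is the conditional mean of $g_s^t$.

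We claim that
$$f_s(z_s)\le f_{s-1}(z_{s-1})+h_s\cdot(z_s-z_{s-1})+2G\rho\,\mathbf 1[\text{crowded}].\tag{6}$$
The step $z_s-z_{s-1}$ is a sum of at most $2H$ single-coordinate changes. Each has size at most $r$, so their sizes add up to at most $\rho$.

Suppose the round is uncrowded. Each offset enters once and leaves at most once, so no counter is asked to decrease more than $4L-2$ times. Every change therefore removes one Laplace variable from its coordinate. Lemma A.2 with $h=f_s$ and $f=f_{s-1}$ gives (6). In a crowded round, (6) follows from $f_s\le f_{s-1}$, the Lipschitz bound, and $\|h_s\|_\infty\le G$.

Now average over the $s$th slot choice. The slot contents sum to $z_{s-1}-w$, so the mean step is
$$a_s-\gamma(z_{s-1}-w)=a_s+\gamma(w-\beta^*)-\gamma(z_{s-1}-\beta^*).$$
By convexity and $f_{s-1}\le f_0$,
$$h_s\cdot(z_{s-1}-\beta^*)\ge f_{s-1}(z_{s-1})-f_0(\beta^*).$$
Hence $D_s=\mathbf E[f_s(z_s)]-f_0(\beta^*)$ satisfies
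$$D_s\le(1-\gamma)D_{s-1}+\mathbf E\big[g_s^t\cdot(a_s+\gamma(w-\beta^*))\big]+2G\rho\,\mathbf 1[\text{crowded}].$$
At the start, $D_0\le G\|w-\beta^*\|_1\le3RGd$. At the end, Lemma A.1 and Jensen's inequality give $\mathbf E[c^t(\hat\beta^t)]\le\mathbf E[c^t(z_n+\epsilon\xi)]\le\mathbf E[f_n(z_n)]$. Unrolling the recursion and removing the conditioning yields
$$\mathbf E[c^t(\hat\beta^t)]\le f_0(\beta^*)+\sum_s\alpha_s\mathbf E\big[g_s^t\cdot(a_s^t+\gamma(w^t-\beta^*))\big]+\frac{3RG}T+\frac{2G\rho N}{dT^2}.\tag{7}$$
The last term is at most $RG/T$.

It remains to bound $f_0(\beta^*)$. A coordinate $\zeta$ of $\zeta_0$ is a sum of $4L$ Laplace variables, so $\mathbf E[e^{\zeta/(2\rho)}]=(4/3)^{4L}$. By symmetry and the inequality $z_+\le2\rho e^{z/(2\rho)}$,
$$\mathbf E\big[(|\zeta|-\epsilon)_+\big]\le4\rho\,e^{-2L}(4/3)^{4L}\le\epsilon2^{-L}\le\frac{\epsilon}{dT}.$$
Truncating every coordinate of $\zeta_0$ to $[-\epsilon,\epsilon]$ thus changes $f_0(\beta^*)$ by at most $G\epsilon/T$. After truncation, the total noise has independent mean-zero coordinates in $[-2\epsilon,2\epsilon]$. By Lemma A.1,
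$$f_0(\beta^*)\le\mathbf E[c^t(\beta^*+2\epsilon\xi)]+RG/T.$$
Substitute this in (7) and sum over $t$. □

**Lemma A.4 (Stored Weights).** *Both inequalities in (3) hold.*

*Proof.* We first check that $|\mathrm{clip}(a)+\mathrm{clip}(b)-\mathrm{clip}(a+b)|\le\Delta$ for real $a,b$. By symmetry assume $a+b\ge0$. If $a,b\ge0$, then $\mathrm{clip}(a+b)$ lies between the maximum and the sum of $\mathrm{clip}(a)$ and $\mathrm{clip}(b)$. Otherwise, both $\mathrm{clip}(a)+\mathrm{clip}(b)$ and $\mathrm{clip}(a+b)$ lie in $[0,\Delta]$. The bound follows in either case.

The same expression vanishes unless one of $|a|,|b|,|a+b|$ exceeds $\Delta$. Therefore
$$|(v_{s,I})_i|\le2\Delta\big(\psi_{s,I}(i)+\psi_{s,I'}(i)+\psi_{s,I''}(i)\big).$$
Number the reports in the order they are processed. If report $j$ belongs to $(s,I)$, put $p_j=\gamma\alpha_sv_{s,I}$. Each interval is a half of at most one other, so
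$$\Lambda:=\sum_j\|p_j\|_1\le4m\Delta\Psi.\tag{8}$$

Let $w_j$ and $w_{j+1}$ be the stored vector before and after report $j$. A scout influences nothing before it reports. Its position is therefore uniform and independent of $(w_j,p_j)$. Given this pair, the proposed move has mean $-\eta p_j$, expected $\ell_1$ norm $\eta\|p_j\|_1$, and expected squared norm $\delta\eta\|p_j\|_1$. In particular $\mathbf E[M]\le(\eta/\delta)\mathbf E[\Lambda]$, and (8) gives $\mathbf E[M]\le\mathbf E[\Psi]/(9L)$.

Canceling a move that leaves $W$ is a projection onto $[-R',R']^d$, which does not increase the distance to $\beta^*$. Expanding the squared distance and summing over reports gives
$$\mathbf E\sum_jp_j\cdot(w_j-\beta^*)\le\frac{\|\beta^*\|^2-\mathbf E\|w_{\rm end}-\beta^*\|^2}{2\eta}+\frac\delta2\mathbf E[\Lambda].\tag{9}$$

Next we account for the delay between a gradient and its report. Let $Y$ start at zero. Add $\sum_s\gamma\alpha_sg_s^t$ to it in step 3 of round $t$, and subtract $p_j$ at report $j$.

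The contribution of stage $s$ to $Y$ is always $\gamma\alpha_s\sum_I\mathrm{clip}(S_{s,I})$, where $I$ ranges over a dyadic partition of the rounds seen so far. Indeed, a new round adds a singleton, on which clipping has no effect because $G\le\Delta$, and a report merges two halves. After the reports of round $t-1$, the partition is the one given by the binary expansion of $t-1$. It thus has at most $H$ parts at all times, and $\|Y\|_\infty\le L\Delta$.

Let $Y_{j+1}$ be the value of $Y$ just after report $j$. Summing all changes of $Y\cdot(w-\beta^*)$ gives the identity
$$Q_w=Y_{\rm end}\cdot(w_{\rm end}-\beta^*)+\sum_jp_j\cdot(w_j-\beta^*)-\sum_jY_{j+1}\cdot(w_{j+1}-w_j).$$
The last sum has expected absolute value at most $L\Delta\eta\,\mathbf E[\Lambda]$. The first term is at most $\frac\eta2\|Y_{\rm end}\|^2+\frac1{2\eta}\|w_{\rm end}-\beta^*\|^2$. At the end each partition consists of $\{1,\dots,T\}$ alone, so convexity and $\min\{1,z^2\}\le2\psi(z)$ give $\|Y_{\rm end}\|^2\le2m\Delta^2\Psi$. Combining these bounds with (8) and (9),
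$$\mathbf E[Q_w]\le\frac{\|\beta^*\|^2}{2\eta}+m\Delta\big(2\delta+(4L+1)\eta\Delta\big)\mathbf E[\Psi].$$
Finally, $(4L+1)\eta\Delta\le\delta$. □

**Lemma A.5 (Profit of the Movers).** *Inequality (4) holds on every run.*

*Proof.* Fix a mover, and call it active while $V\le\Delta^2$. Suppose an active mover with sum $S$ plays $u$ and observes $g$. Since $\psi''\le2$,
$$-ug\ge r\Delta\Big(\psi\big((S+g)/\Delta\big)-\psi(S/\Delta)-g^2/\Delta^2\Big).$$
Sum this over the active rounds, which form an initial segment of $I$.

If the sum of squares over all of $I$ is at most $\Delta^2$, the mover is always active. Its profit $-\sum ug$ is then at least $r\Delta(\psi_{s,I}-\nu_{s,I})(A_{s,I})$. Otherwise $\nu_{s,I}(A_{s,I})=1$. The squares observed in active rounds sum to at most $2\Delta^2$, so the profit is at least $-2r\Delta$.

In both cases the profit is at least $r\Delta(\psi_{s,I}-3\nu_{s,I})(A_{s,I})$. Multiply by $\alpha_s$ and sum over movers. □

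A mover's position affects later stages, hence $w$, hence its own future gradients. So we cannot simply average $\Gamma$ over the positions. The next lemma bounds the cost of this dependence.

**Lemma A.6 (Feedback).** *Inequality (5) holds.*

*Proof.* Draw in advance the slot choices and all the randomness of step 3. For each $(t,s,i)$, the latter consists of a sign, a uniform variable for rounding, and $4L$ Laplace variables, of which an initial segment is used. Call this collection $\mathcal U$. It is independent of the movers' positions.

A *script* $\omega$ is a finite list of triples (round, coordinate, sign). It determines a trajectory in which $w^t$ is the sum of the moves $\pm\delta e_i$ listed for rounds before $t$. There are $(2dT)^j$ scripts of length $j$, so the weights $\pi(\omega)=\frac12(4dT)^{-|\omega|}$ sum to one.

For a fixed script, replay steps 1 to 3 with this trajectory in place of the stored vector. Use the actual $\mathcal U$ and the actual positions of the movers. Let $\Theta(\omega)$ be the value of
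$$-\tfrac13\Gamma+\tfrac29\Psi-2\Phi$$
in the replay. We show that $\mathbf E[e^{\Theta(\omega)}]\le1$.

The point and the counters used to compute $g_s^t$ involve only stages before $s$, and the losses are fixed. By induction on $s$, the entire sequence $(g_s^t)_{t\le T}$ of the replay is a function of $\mathcal U$ and the positions of the movers of stages before $s$. Condition on these. The functions $\psi_{s,I}$ and $\nu_{s,I}$ are then fixed, while the positions $A_{s,I}$ are still independent and uniform.

For $\alpha,\psi,\nu\in[0,1]$, the number $\chi=\alpha(\psi/3-\nu)$ satisfies $|\chi|\le1$ and $\chi^2\le\alpha\psi/9+\alpha\nu$. Hence
$$e^{-\chi}\le1-\chi+\chi^2\le1-\tfrac29\alpha\psi+2\alpha\nu.$$
Average this over $A_{s,I}$, apply $1+z\le e^z$, and multiply over $I$. It follows that the factor of $e^{\Theta(\omega)}$ belonging to stage $s$ has conditional expectation at most one. Integrating out the stages in the order $n,n-1,\dots,1$ gives $\mathbf E[e^{\Theta(\omega)}]\le1$.

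Let $\hat\omega$ list the $M$ moves of the actual run. By induction on $t$, its replay produces the actual gradients. Although $\hat\omega$ is random,
$$\mathbf E\big[\pi(\hat\omega)e^{\Theta(\hat\omega)}\big]\le\sum_\omega\pi(\omega)\,\mathbf E\big[e^{\Theta(\omega)}\big]\le1.$$
Jensen's inequality now gives
$$\mathbf E[\Theta(\hat\omega)]\le\ln2+\ln(4dT)\,\mathbf E[M]\le1+L\,\mathbf E[M],$$
where we used $L\ge7$. Multiplying by three and rearranging gives (5). □

**Proof of Corollary 4.2**

(a) A displacement of $\ell_\infty$ norm $2\epsilon$ changes $c^t$ by at most $2\epsilon\|\nabla c\|_1$.

(b) If the slopes are $g_1,\dots,g_P$, the increase is at most $2\epsilon\max_jg_j\cdot\xi$. For every $\lambda>0$,
$$\mathbf E\big[\max_jg_j\cdot\xi\big]\le\frac1\lambda\ln\sum_j\mathbf E\big[e^{\lambda g_j\cdot\xi}\big]\le\frac{\ln P}\lambda+\frac{\lambda\|\nabla c\|^2}2.$$
Take the infimum over $\lambda$.

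(c) The shift $U=2\epsilon\,\xi\cdot x^t$ is symmetric with $\mathbf E[U^2]\le4\epsilon^2k$. The expected increase is at most $\mathbf E|U|\le2\epsilon\sqrt k$. In the smooth case it is at most $\kappa\,\mathbf E[U^2]/2$.

(d) The first bound is (c) with $\kappa=1/4$. For the second, let $p$ be the probability assigned to the wrong label. Then $\ell_t''=p(1-p)\le-\ln(1-p)=\ell_t$. So $\phi(u)=\frac12(\ell_t(z+u)+\ell_t(z-u))$ satisfies $\phi''\le\phi$ and $\phi'(0)=0$. For $u\ge0$,
$$\phi(u)=\phi(0)\cosh u+\int_0^u\sinh(u-v)\,(\phi''-\phi)(v)\,dv\le\ell_t(z)\cosh u.$$
Hence $\mathbf E[\ell_t(z+U)]\le\ell_t(z)\cosh(2\epsilon)^k\le\ell_t(z)\,e^{2\epsilon^2k}$. □

### A.2 Limits on Further Compression

**Proof of Theorem 5.1**

Split the coordinates into $d/k$ blocks of size $k$, and define the norm $\|v\|_{(k)}=\frac kd\sum_B\|v_B\|$, where $B$ ranges over the blocks. Let $\theta_k=R2^{-b}\sqrt k/12$. The unit ball of $\mathbb R^k$ has volume $V_k\le(2\pi e/k)^{k/2}$, so
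$$\mathrm{vol}\{\|v\|_{(k)}\le\theta_k\}\le\int e^{\,d-(k/\theta_k)\sum_B\|v_B\|}\,dv=e^d\big(k!\,V_k\,(\theta_k/k)^k\big)^{d/k}\le\big(12\theta_k/\sqrt k\big)^d=(R2^{-b})^d.$$
Draw $\beta^*$ uniformly from $[-R,R]^d$. For any fixed set $\mathcal P$ of at most $2^{bd}$ points, a union bound gives
$$\mathbf{Pr}\big[\|p-\beta^*\|_{(k)}>\theta_k\text{ for all }p\in\mathcal P\big]\ge1-2^{-d}\ge\tfrac12.\tag{10}$$
In both parts we set $y^t=\beta^*\cdot x^t$, so that $\beta^*$ has zero loss. Note that $\ell$ is nonnegative, and nondecreasing on $[0,\infty)$.

(a) Independently in each round, choose a uniform block and let $x^t$ be the indicator of a uniform subset of it. Fix the learner's coins. Its prediction in round $t$ then lies in a set of at most $2^{bd}$ points that does not depend on $\beta^*$. Moreover $x^t$ is independent of $v=\hat\beta^t-\beta^*$.

On the chosen block we may write $x^t_i=(1+\xi_i)/2$. Adding a constant to a symmetric random variable does not decrease its expected absolute value. With Khintchine's inequality $\mathbf E|\xi\cdot v|\ge\|v\|/\sqrt3$, this gives
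$$\mathbf E_{x^t}|v\cdot x^t|\ge\frac{\|v\|_{(k)}}{2\sqrt3}\ge\frac{\|v\|_{(k)}}4.$$
By (10) and Jensen's inequality, the expected loss in each round is at least $\frac12\ell(\theta_k/4)$. Sum over rounds and average over the coins. Some fixed $\beta^*$ and sequence of examples attain at least this average.

(b) Let $\mathcal P$ be the set of mean predictions in round $t$, one for each memory state. Apply (10) with blocks of size one. With probability at least $1/2$, every $p\in\mathcal P$ has $\|p-\beta^*\|_1\ge dR2^{-b}/12$.

The adversary knows the current mean $p$. It picks the block of size $k$ on which $p-\beta^*$ has the largest $\ell_1$ norm. It lets $x^t$ indicate either the positive or the negative entries of $p-\beta^*$ in that block, whichever have the larger total magnitude. On the event above, $|(p-\beta^*)\cdot x^t|\ge kR2^{-b}/24$. Jensen's inequality over the learner's fresh coins shows that the expected loss in this round is at least $\frac12\ell(kR2^{-b}/24)$. Sum over rounds and fix a $\beta^*$ that attains at least the average. □
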